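# STORAGE AND THE ORDER OF CONVERGENCE OF THE CONJUGATE GRADIENT AND OTHER FIRST-ORDER METHODS

Claude

*Autonomous unpublished manuscript*

POLYAK [1] showed that the conjugate gradient method, renewed every $N$ steps, converges quadratically from cycle to cycle on a smooth strongly convex function of $N$ variables (see also [2]). The method thus keeps a few vectors and doubles the number of correct digits in $N$ steps. He also proposed, without proving a rate, to obtain faster convergence by storing all $N$ conjugate directions and using them as a new basis.

Methods that keep an $N\times N$ matrix can in fact double the number of digits in about $N/\log_2N$ gradient evaluations [3, 4]; for quasi-Newton methods see [5]. For the usual limited-memory method [6], the guaranteed rate is only linear. The problem of the best order per evaluation was raised by Brent [7]. It was solved for one equation in [8] and studied for restricted classes of multidimensional iterations in [9]. The recent memory lower bounds [10–12] count bits and concern non-smooth or feasibility problems.

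The present paper determines how the attainable order depends on the storage, for strongly convex functions with bounded Lipschitz second derivative. We consider methods given by a fixed program in exact real arithmetic, keeping $mN$ numbers, whose evaluation points do not retreat far from the minimum (condition (4) below). For $m_0\leqslant m\leqslant N$, where $m_0$ is an absolute constant, the least asymptotic number of steps per doubling that such a method can guarantee is

$$\frac{N}{\log_2m}\left(1+O\Big(\frac{\ln\ln m}{\ln m}\Big)\right).$$

This is attained by a globally convergent conjugate gradient scheme that stores only some of its directions. For bounded $m$, the estimate of [1] cannot be improved in this class by more than a constant factor. We show finally that no first-order method at all, whatever its storage, can do with fewer than $(1-o(1))N/\log_2N$ steps per doubling, and that this holds for almost every small analytic perturbation of a given function.

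## 1. Quadratic Functions

Let $A$ be a symmetric positive definite matrix in $E^N$. Starting from $p^0=r^0=u$, the conjugate gradient method forms

$$\begin{gathered}r^{i+1}=r^i-\alpha_iAp^i,\qquad p^{i+1}=r^{i+1}+\beta_ip^i,\\ \delta_i=(Ap^i,p^i),\qquad\alpha_i=\|r^i\|^2/\delta_i,\qquad\beta_i=\|r^{i+1}\|^2/\|r^i\|^2.\end{gathered}\tag{1}$$

Suppose that $u$ is cyclic, i.e. $u,Au,\ldots,A^{N-1}u$ are independent. Then $r^i,p^i\neq0$ for $i<N$, and, as noted in [1],

$$A^{-1}v=\sum_{i=0}^{N-1}\frac{(p^i,v)}{\delta_i}\,p^i.\tag{2}$$

We first show that (2) can be used without keeping all the $p^i$. The device is that of long and short steps [13]; a related block Krylov representation of $A^{-1}$ is given in [14].

*Lemma 1*

Let $1\leqslant s\leqslant N$, $l=\lceil N/s\rceil$, and let $u$ be cyclic. Keep from (1) the numbers $\alpha_i,\beta_i,\delta_i$ and the pairs $p^i,r^i$ with $i<N$ divisible by $l$, of which there are at most $s$. Then $A^{-1}v$ can be found for any $v$ with $2(l-1)$ multiplications by $A$, $O(N^2)$ other operations and $O(N)$ additional storage.

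If every product $Aw$, here and in (1), has an error of at most $\varepsilon\|w\|$, and $\varepsilon$ is small, the error in the result is at most $C(A,u)\varepsilon\|v\|$.

*Proof.* Let $i=i_0+j$, where $l$ divides $i_0$ and $0\leqslant j<l$. By (1),

$$p^i=\sum_{h=0}^{j}A^h(\lambda_{ih}p^{i_0}+\mu_{ih}r^{i_0}),\tag{3}$$

and $r^i$ has the same form. The coefficients are polynomials in the $\alpha$'s and $\beta$'s. Those for $i+1$ follow from those for $i$ in $O(l)$ operations, so they can be generated when needed.

Form $v,Av,\ldots,A^{l-1}v$ in turn, recording only their scalar products with the stored vectors. There are at most $2l\lceil N/l\rceil\leqslant4N$ of these, and by (3) they give all the $(p^i,v)$. Substituting (3) in (2) then gives $A^{-1}v=\sum_{h<l}A^hw^h$, where the $w^h$ are combinations of the stored vectors, with at most $4N$ coefficients in all. Horner's rule evaluates this sum with $l-1$ more multiplications.

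The computation is a fixed finite sequence of arithmetic operations, whose divisors are non-zero and independent of $v$. By homogeneity we may take $\|v\|=1$. The result is then a uniformly Lipschitz function of small errors in the products, which proves the last assertion.

We next need a bound in the opposite direction. By a *step* of a first-order method we mean the following. The method chooses a set $Q_n$, which is either a single point or a straight line through $x^{n-1}$. It receives the minimum point $x^n$ of $f$ on $Q_n$, together with $f(x^n)$ and $f'(x^n)$. Thus one evaluation counts as a step, and so does an entire exact line search.

We identify the polynomials $\theta(x)=\theta_0+(b,x)+\frac12(Ax,x)$ with points of $E^D$, $D=(N+1)(N+2)/2$, through the coefficients $\theta_0$, $b_i$, $A_{ij}$ $(i\leqslant j)$. Let $\mathcal G$ be the set of $\theta$ whose coefficients are at most 2 in modulus and for which $\frac12I\leqslant A\leqslant\frac32I$.

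*Lemma 2*

Let $1\leqslant T\leqslant N-2$ and $a=N-T-1$. Consider any method in which $Q_1$ is fixed and meets the ball $\|x\|\leqslant2$, and each later $Q_n$ is a measurable function of the data received. The set of $\theta\in\mathcal G$ for which one of $x^1,\ldots,x^T$ is within $\varepsilon$ of the minimum point has volume at most $C_1\varepsilon^a$, where $C_1$ depends only on $N$.

*Proof.* Fix $y\in Q_1$ with $\|y\|\leqslant2$. Let $\theta(y)$, $\theta'(y)$ and $A$ be independent, the first two standard Gaussian and $A$ with density proportional to $\exp(-\frac14\operatorname{tr}A^2)$. The joint density is bounded below on $\mathcal G$, so it suffices to bound the probability.

We choose orthonormal vectors $v^1,\ldots,v^T$ successively, with $Q_j\subset y+V_j$, where $V_j$ is the span of $v^1,\ldots,v^j$. Let $\mathcal I_j$ denote the data $\theta(y),\theta'(y),Av^1,\ldots,Av^j$. Let $G_j$ be the event that $(Av,v)\geqslant\frac12\|v\|^2$ and $\|Av\|\leqslant\frac32\|v\|$ on $V_j$; it is determined by $\mathcal I_j$ and contains $\mathcal G$.

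On $G_j$, the data $\mathcal I_j$ determine the first $j$ steps and the set $Q_{j+1}$, which adds at most one dimension. So $v^{j+1}$ can be chosen as a function of $\mathcal I_j$; off $G_j$ we choose it arbitrarily. By orthogonal invariance and induction, the compression of $A$ to $V_j^\perp$, given $\mathcal I_j$, is a Gaussian matrix of the same type. Conditioning of this kind is standard; cf. [15].

On $G_j$, let $g^j$ be the gradient at the minimum of $\theta$ on $y+V_j$. Let $p\in v^{j+1}+V_j$ be $A$-orthogonal to $V_j$. Both are determined by $\mathcal I_j$. On $G_{j+1}$,

$$g^{j+1}=g^j+\alpha Ap,\qquad\alpha=-(g^j,p)/(Ap,p),$$

and $\frac12\|p\|^2\leqslant(Ap,p)\leqslant(Av^{j+1},v^{j+1})\leqslant\frac32$, whence $\|Ap\|\leqslant3$.

Fix $\mathcal I_j$ and $(Av^{j+1},v^{j+1})$; this fixes $\alpha$. If $|\alpha|\leqslant\|g^j\|/6$, then $\|g^{j+1}\|\geqslant\|g^j\|/2$ on $G_{j+1}$. Otherwise we use the fact that the projection of $g^j+\alpha Ap$ on $V_{j+1}^\perp$ is $\alpha$ times a shifted standard Gaussian vector of dimension $N-j-1>a$. In either case,

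$$\mathbf E\big[\mathbf 1_{G_{j+1}}\|g^{j+1}\|^{-a}\,\big|\,\mathcal I_j\big]\leqslant C\,\mathbf 1_{G_j}\|g^j\|^{-a}.$$

Since $\mathbf E\|g^0\|^{-a}<\infty$, the expectation of $\mathbf 1_{G_T}\|g^T\|^{-a}$ is bounded in terms of $N$. If $\theta\in\mathcal G$ and its minimum point is within $\varepsilon$ of $y+V_T$, then $\|g^T\|\leqslant3\varepsilon$. Chebyshev's inequality completes the proof.

## 2. Acceleration by Storing Some of the Directions

Let $\mathcal F$ be the class of strongly convex functions on $E^N$ whose second derivative is bounded and Lipschitz. This is the class of Theorem 3 of [1]. We write $x^*$ for the minimum point and $e_n=\|x^n-x^*\|$. A run has *order* $\tau>1$ if $e_n\leqslant Cq^{\tau^n}$ for some $C$ and some $q<1$. It then takes asymptotically at most $1/\log_2\tau$ steps per doubling of the number of digits.

A *method with storage* $d$ has a state $\sigma^n\in E^d$, whose first $N$ coordinates form $x^n$, with $\sigma^0$ prescribed. The set $Q_{n+1}$ is a fixed function of $\sigma^n$. The state $\sigma^{n+1}$ is a fixed function of $\sigma^n$ and the data received at step $n+1$.

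Both functions are required to be semialgebraic, i.e. to have graphs described by finitely many polynomial equations and inequalities. This covers every program that performs a bounded number of arithmetic operations, square roots and comparisons between two steps. Some such restriction is necessary, since otherwise a whole matrix could be encoded in the digits of one number.

We say that a run *does not retreat* if, for some $C$ depending on the run,

$$e_n\leqslant C^ne_j\qquad\text{for all }1\leqslant j\leqslant n.\tag{4}$$

This holds whenever $f(x^n)$ is non-increasing. In these terms, the renewed conjugate gradient method has storage $O(N)$, does not retreat, and has order $2^{1/N}$.

We now describe a faster method. Fix integers $1\leqslant s\leqslant N$ and $k\geqslant2$, and let $l=\lceil N/s\rceil$. At a point $x$ where $f'(x)\neq0$ is known, one step gives the approximation

$$H_x[w]=t^{-1}\big(f'(x+tw)-f'(x)\big),\qquad t=\|f'(x)\|^2/\|w\|,\tag{5}$$

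to $f''(x)w$; we put $H_x[0]=0$. The method also holds the index of one member of the finite list of pairs

$$\Delta=\operatorname{diag}(i,i^2,\ldots,i^N),\quad u=(1,j,\ldots,j^{N-1}),\qquad1\leqslant i\leqslant2N^3,\quad1\leqslant j\leqslant N^2.\tag{6}$$

Certain points are called accepted, the first being $x^0$. A cycle consists of three parts.

1. Make a steepest descent step, with exact line search, from the last accepted point. Accept the result $z$.

2. Carry out (1) from $u$, with $Aw$ replaced by $\Delta H_z[\Delta w]$, and keep the data listed in Lemma 1. This takes $N$ steps.

3. Do the following $k$ times. Let $x$ be the last accepted point. Apply Lemma 1 to $v=\Delta f'(x)$, with $Aw$ replaced by $\Delta H_x[\Delta w]$, and call the result $y$. Evaluate $f$ and $f'$ at $x^+=x-\Delta y$, and accept $x^+$ if

$$f(x^+)\leqslant f(x),\qquad\|f'(x^+)\|\leqslant\|f'(z)\|^{1-1/k}\|f'(x)\|.\tag{7}$$

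If (7) is violated or a divisor vanishes, the cycle *fails*. We then return to the last accepted point, pass cyclically to the next pair in (6), and begin a new cycle. If a zero gradient is ever found, the method stays at that point.

*Theorem 1*

The method has storage at most $(2s+c_0)N$, including all work space, where $c_0$ is an absolute constant. For every $f\in\mathcal F$ and every $x^0$, its run converges to $x^*$, does not retreat, and has order

$$\tau=k^{1/(N+1+k(2l-1))}.\tag{8}$$

*Proof.* The storage bound follows from Lemma 1. We may assume that $x^*$ is never reached exactly. The values of $f$ at accepted points do not increase, and each cycle contains a steepest descent step. Hence the accepted points tend to $x^*$.

Put $H=f''(x^*)$. We show that, for some pair in (6), $u$ is cyclic for $\Delta H\Delta$. Let $\Delta_t=\operatorname{diag}(t,\ldots,t^N)$. By the minimax principle, the eigenvalues of $\Delta_tH\Delta_t$ have the exact orders $t^2,\ldots,t^{2N}$ as $t\to0$, and so are distinct for small $t$. Their discriminant is therefore a non-zero polynomial in $t$, of degree less than $2N^3$, and some $\Delta$ in (6) gives a simple spectrum. The product of the scalar products of $u$ with the $N$ eigenvectors is a non-zero polynomial in $j$, of degree less than $N^2$. Hence some $u$ in (6) is cyclic.

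Consider a cycle that uses this pair, with $z$ close to $x^*$. Its accepted points satisfy $\|x-x^*\|\leqslant C\|z-x^*\|$, so that

$$\|H_x[w]-Hw\|\leqslant C\|z-x^*\|\,\|w\|.$$

By Lemma 1, $\Delta y$ differs from $H^{-1}f'(x)$ by at most $C\|z-x^*\|\,\|f'(x)\|$. Consequently

$$\|x^+-x^*\|\leqslant C\|z-x^*\|\,\|x-x^*\|,$$

and (7) holds once $z$ is close enough to $x^*$. From some time on, therefore, this pair cannot fail. Since every failure advances the list, only finitely many cycles fail.

A successful cycle has at most $N+1+k(2l-1)$ steps. By (7), the point $z^+$ of the next cycle satisfies $\|f'(z^+)\|\leqslant C\|f'(z)\|^k$. In late cycles, every $x^n$ is either accepted or, by (5), lies within $\frac12\|x-x^*\|$ of the last accepted point $x$. This gives (8). It also shows that $e_n/e_j$ is bounded for $j\leqslant n$, which gives (4).

The arithmetic in a cycle averages $O(sN)$ operations per step, as in a limited-memory quasi-Newton method with $s$ pairs. Repeated use of one approximate second derivative is the idea of [3, 4], and for $s=N$ we have essentially their method.

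Notice that the directions are generated at a fixed point. In scheme (12) of [1] they are the directions of the actual steps of the preceding cycle, and for $N\geqslant3$ that scheme need not converge.

To see this, write $x=(v,t)$, $v\in E^{N-1}$. Take a positive definite quadratic in $v$ and a start from which conjugate gradients reach the minimum at step $N-1$ and not before. Add a small smooth term, supported near this minimum, whose gradient there is non-zero and orthogonal to the last direction. For the resulting function $\varphi$, the iterates $v^0,\ldots,v^{N-1}$ are unchanged, and none is its minimum point $v^*$.

Now put $f=\varphi(v)+\frac12t^2+\varepsilon t\,b(v,t)$, where $\varepsilon>0$ is small, and $b$ is smooth, equals 1 at $(v^*,0)$ and vanishes outside a small neighbourhood of that point. From $(v^0,0)$, the first $N$ directions lie in the plane $t=0$. Hence so do all later bases and iterates. But $x^*$ does not, since $\partial f(v^*,0)/\partial t=\varepsilon$.

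## 3. The Limit of Acceleration for Given Storage

*Theorem 2*

Let $1\leqslant T\leqslant N-2$ and $\Lambda=3d/(N-T-1)$. For every method with storage $d$, there is an $f\in\mathcal F$ with $\frac12I\leqslant f''\leqslant\frac32I$ on which the run either violates (4) or satisfies

$$e_n\geqslant\exp(-C\Lambda^{n/T})\qquad\text{for some $C$ and all }n\geqslant1.\tag{9}$$

The function will be quadratic at each of a sequence of scales. Since $d$ numbers can fix only $d$ parameters of the quadratic, some state has to serve a set of quadratics too large for Lemma 2. Two further lemmas make this precise.

*Lemma 3*

Let $g$ map a closed box in $E^\nu$ into $E^{\nu'}$. Suppose its graph is described by a formula with at most $L$ existentially quantified variables and at most $L$ real polynomials of degree at most $L$, where $L\geqslant2$. Then $g$ is continuous on a closed sub-box, homothetic to the given one with ratio $\exp(-L^c)$. Here $c$ depends only on $\nu$ and $\nu'$.

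*Proof.* We use effective elimination of quantifiers [16, Chapter 14]. For a fixed number of free variables, such a formula is equivalent to a quantifier-free one in which the number and degrees of the polynomials are at most $\exp(L^{O(1)})$, whatever the coefficients.

Apply this to the graph of one component $y=g_i(\theta)$. Let $P(\theta,y)$ be the square-free part of the product of the non-zero polynomials obtained. The graph has no interior, so it lies in $\{P=0\}$.

Take a box on which the leading coefficient and the discriminant of $P$ in $y$ do not vanish. Over it, the real roots of $P$ are simple and form continuous branches. Along a branch, one irreducible factor of $P$ vanishes and the others keep their signs. Each branch is thus contained in the graph or disjoint from it, and $g_i$ is continuous on the box.

It remains to avoid the zeros of one non-zero polynomial $W$, the product of these leading coefficients and discriminants. Its degree is at most some $J=\exp(L^{O(1)})$. Rescale the given box to the unit cube. By Markov's inequality, each partial derivative of $W$ is at most $2J^2\max|W|$ in modulus. Hence $W\neq0$ on a subcube of side $1/(4\nu J^2)$ containing a maximum point of $|W|$.

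*Lemma 4*

Let $\sigma$ be a continuous map from a cube of side $\rho$ in $E^D$ into $E^d$. There is a fibre $X=\sigma^{-1}(\bar\sigma)$ whose $t\rho$-neighbourhood has volume at least $c_1\rho^Dt^d$ for all $0<t\leqslant1$. Here $c_1>0$ depends only on $D$ and $d$.

*Proof.* For $d>D$, any non-empty fibre will do. For $d\leqslant D$ we use Gromov's waist theorem [17] (see also [18]). It states that every continuous map $E^D\to E^d$ has a fibre whose $t$-neighbourhood, for all $t>0$, has standard Gaussian measure at least that of the centred ball of radius $t$ in $E^d$.

Applying the normal distribution function to each coordinate carries Gaussian measure to Lebesgue measure on the unit cube, and does not increase distances. The lemma follows by composition and rescaling.

*Proof of Theorem 2.* Put $a=N-T-1$ and $\gamma_k=e^{k^2+5}$. Let $\chi$ be a $C^3$ function, piecewise polynomial in $\|x\|^2$, equal to 1 for $\|x\|\leqslant\frac12$ and to 0 for $\|x\|\geqslant1$. Let $K_0\subset E^D$ be a closed cube centred at $\frac12\|x\|^2$, so small that $\|A-I\|\leqslant\frac14$ and $\|b\|\leqslant\frac14$ on it.

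We construct nested closed cubes $K_k$ and, for $\theta\in K_k$, functions

$$f_0^\theta=\theta,\qquad f_{k+1}^\theta(x)=f_k^\theta(x)+\eta_k\,\chi\Big(\frac{x-c_k}{R_k}\Big)\zeta_k(x),\qquad\eta_k=\frac{\delta R_k^3}{\gamma_k}.\tag{10}$$

Here $c_k=c_k(\theta)$ is the minimum point of $f_k^\theta$. The radius $R_k\leqslant1$ and the quadratic polynomial $\zeta_k\in[0,1]^D$ do not depend on $\theta$.

Choose $\delta=\delta(N)\leqslant1$ so small that, for $\|c_k\|\leqslant1$, the added term and its first three derivatives are at most $1/\gamma_k$, and its gradient at $c_k$ is at most $R_k/(2\gamma_k)$. Since $\sum1/\gamma_k<1/50$, it follows by induction, for any choice of the $R_k$ and $\zeta_k$, that

$$\tfrac12I\leqslant(f_k^\theta)''\leqslant\tfrac32I,\qquad\|c_k\|\leqslant1,\qquad\|c_{k+1}-c_k\|\leqslant R_k/\gamma_k.\tag{11}$$

We also construct radii $r_k$ and increasing integers $n_k\leqslant kT$, with $r_0=1$ and $n_0=0$, such that the following hold for every $\theta\in K_k$.

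(a) On the ball $\|x-c_k\|\leqslant r_k$, we have $f_k^\theta=\theta+w_k$, where $w_k=\sum_{i<k}\eta_i\zeta_i$.

(b) In the run on $f_k^\theta$, the points $x^1,\ldots,x^{n_k}$ lie outside this ball.

We repeatedly use the following observation. If two strongly convex functions have the same value and gradient at the point produced by a step on one of them, that step has the same outcome on the other.

We also apply Lemma 3 to quantities arising in the first $(k+1)T$ steps, regarded as functions of $\theta$ and $\zeta_k$. Introduce variables for the centres $c_i$, the states, and the value and gradient of each term of (10) at each iterate. The centres satisfy $(\theta+w_i)'(c_i)=0$, and a line minimum is characterized by the vanishing of a directional derivative. Thus $O((k+1)^2)$ variables and conditions of bounded degree suffice. Each application of Lemma 3 therefore shrinks a box by a factor $\exp(-\pi(k))$, where $\pi$ is a fixed polynomial independent of the radii.

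*Choice of the radius.* Suppose stage $k$ has been reached, and write $\gamma=\gamma_k$. Consider the $T$ distances $\|x^n-c_k\|$, $n_k<n\leqslant n_k+T$, in the run on $f_k^\theta$. One of the $T+1$ intervals

$$(r_k\gamma^{-i-1},\,r_k\gamma^{-i}],\qquad0\leqslant i\leqslant T,$$

contains none of them. Take the least such $i$, and put $R=r_k\gamma^{-i}$. Let $j$ be the first of these $n$ with $\|x^n-c_k\|\leqslant R/\gamma$, and put $j=0$ if there is none.

By Lemma 3, there is a subcube $K'\subset K_k$ on which $i$, $j$ and the states $\sigma^{n_k},\ldots,\sigma^{n_k+T}$ are continuous. In particular, $i$ and $j$ are constant there. Set $R_k=R$, and write $\eta=\eta_k$.

If $j=0$, take $K_{k+1}=K'$, $\zeta_k=0$, $r_{k+1}=R/4$ and $n_{k+1}=n_k+T$. Then (a) and (b) persist.

*Choice of the perturbation.* Let $j>0$. For $(\theta,\zeta)\in K'\times[0,1]^D$, consider the run on the function (10) with $\zeta_k=\zeta$, and let $c'$ be its minimum point.

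The points before $x^j$ are outside the support of the new term. Hence $\sigma^{j-1}=\sigma^{j-1}(\theta)$ and $Q_j$ do not depend on $\zeta$. The set $Q_j$ passes within $2R/\gamma$ of $c'$, so (11) gives

$$\|x^j-c_k\|\leqslant\sqrt3\cdot2R/\gamma+R/\gamma\leqslant5R/\gamma.\tag{12}$$

Let $n'$ be the first $n$ in $(j,n_k+T]$ with $\|x^n-c_k\|>R/2$; we then say that the run *exits*. If there is no such $n$, let $n'=n_k+T$.

Let $\rho$ be the side of $K'$ multiplied by $\exp(-\pi(k))$, and put

$$\varepsilon=\min\left\{\frac R4,\ \Big(\frac{c_1\rho^D(\eta/2)^d}{2C_1}\Big)^{1/a}\right\}.\tag{13}$$

Call $(\theta,\zeta)$ *fast* if $\|x^n-c'\|\leqslant\varepsilon$ for some $j\leqslant n\leqslant n'$. By Lemma 3, there is a product of subcubes $K''\times Z$ on which $n'$, the occurrence of an exit, and the property of being fast are all constant. Here $K''$ has side $\rho$, and $Z$ has side at least $\rho$.

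Suppose the pairs in $K''\times Z$ are fast. Apply Lemma 4 to $\sigma^{j-1}$ on $K''$, obtaining a fibre $X$ on which $\sigma^{j-1}=\bar\sigma$. The set of polynomials

$$Y=X+w_k+\eta Z\subset\mathcal G$$

contains a translate of the $\frac12\eta\rho$-neighbourhood of $X$. Its volume is therefore at least $c_1\rho^D(\eta/2)^d$.

On the other hand, the polynomial $\theta+w_k+\eta\zeta$ agrees with the perturbed function on the ball $\|x-c_k\|\leqslant R/2$, and has the same minimum point $c'$. A fast run stays in this ball from step $j$ until it comes within $\varepsilon$ of $c'$. So the method, started from the single state $\bar\sigma$, comes within $\varepsilon$ of the minimum of every polynomial in $Y$ in at most $T$ steps. By Lemma 2, the volume of $Y$ is at most $C_1\varepsilon^a$. This contradicts (13).

No pair in $K''\times Z$ is therefore fast. Take $K_{k+1}=K''$, any $\zeta_k\in Z$, $r_{k+1}=\varepsilon$ and $n_{k+1}=n'$. Property (a) persists because $\varepsilon+R/\gamma\leqslant R/2$. Property (b) holds for $n<j$ because those points are farther than $R$ from $c_k$, and for $j\leqslant n\leqslant n'$ because the pair is not fast.

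*Passage to the limit.* Let $\theta\in\bigcap K_k$ and $f=\lim f_k^\theta$. The series (10) converges uniformly with three derivatives, so $f\in\mathcal F$ and $\frac12I\leqslant f''\leqslant\frac32I$. By (b), the runs on $f$ and on $f_k^\theta$ agree for $n_k$ steps. By (11),

$$\|x^*-c_k\|\leqslant2R_k/\gamma_k\leqslant r_k/2,$$

so that $e_n\geqslant r_k/2$ for $1\leqslant n\leqslant n_k$.

The quantities $\ln(1/\rho)$, $\ln(r_k/R_k)$ and $\ln\gamma_k$ are bounded by polynomials in $k$. By (10) and (13), there is thus a polynomial $\pi_1$ with

$$\ln(1/r_{k+1})\leqslant\Lambda\ln(1/r_k)+\pi_1(k).$$

Since $\Lambda>1$, it follows that $\ln(1/r_k)\leqslant C\Lambda^k$.

If the run exits at stage $k$, then $e_j\leqslant7R_k/\gamma_k$ by (12), while $e_{n'}\geqslant R_k/4$. Thus $e_{n'}/e_j\geqslant\gamma_k/28$, with $j<n'\leqslant(k+1)T$. Under (4) this can happen for only finitely many $k$. Then $n_k\geqslant kT-C$, and (9) follows. The theorem is proved.

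For $d=mN$, $N\geqslant4$ and $T=\lfloor N/2\rfloor-1$, we have $\Lambda\leqslant6m$. A method that keeps a bounded number of vectors and does not retreat thus needs, in the worst case, a number of steps proportional to $N$ for each doubling.

We can now compare the two bounds. Let $\tau(N,m)$ be the supremum of the $\tau$ for which some method with storage at most $mN$ has, on every $f\in\mathcal F$, a run of order $\tau$ that does not retreat.

*Theorem 3*

There are absolute constants $m_0$ and $C$ such that, for $m_0\leqslant m\leqslant N$,

$$|N\ln\tau(N,m)-\ln m|\leqslant\ln\ln m+C.$$

*Proof.* In Theorem 1, take $s=\lfloor(m-c_0)/2\rfloor$ and $k=\lfloor s/\ln m\rfloor$. Since $l\leqslant2N/s$, a cycle has at most $N(1+4/\ln m)$ steps. Hence

$$N\ln\tau(N,m)\geqslant\frac{\ln k}{1+4/\ln m}\geqslant\ln m-\ln\ln m-C.$$

In Theorem 2, take $T=N-1-\lceil N/\ln m\rceil\geqslant N(1-3/\ln m)$. Then $\Lambda\leqslant3m\ln m$, and

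$$N\ln\tau(N,m)\leqslant\frac{\ln(3m\ln m)}{1-3/\ln m}\leqslant\ln m+\ln\ln m+C.$$

## 4. Unlimited Storage

We now drop the bound on storage, the semialgebraic assumption and condition (4). The set $Q_{n+1}$ may be any measurable function of the data received and of an independent random variable. We also replace the specially constructed function of Section 3 by a typical one.

Let $f_0\in\mathcal F$, $\kappa>0$, and

$$f(x)=f_0(x)+\kappa e^{-\|x\|^2}\sum_\alpha\xi_\alpha\frac{x^\alpha}{\alpha!},\tag{14}$$

where $\alpha$ runs over all multi-indices and the $\xi_\alpha$ are independent standard Gaussian variables. Almost surely $|\xi_\alpha|\leqslant C(1+|\alpha|)$, so the added term is entire and each of its derivatives is bounded on $E^N$. Hence $f\in\mathcal F$ with probability tending to 1 as $\kappa\to0$. If $f_0$ is quadratic, $f$ is itself entire.

For $N\geqslant3$, let $\tau_N>1$ be the root of

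$$(1-\tau^{-1})(\tau^{N-1}-1)=2.$$

Putting $\tau=e^{\lambda/N}$ gives $\lambda e^\lambda\sim2N$, so that $\tau_N^N\sim2N/\ln N$ as $N\to\infty$.

*Theorem 4*

Fix any method, and let $N\geqslant3$, $\tau>\tau_N$. For almost every function (14) that is strongly convex, there is a $B$ such that $e_n\geqslant\exp(-B\tau^n)$ for all $n\geqslant1$.

*Proof.* As in the one-dimensional argument of [8], we perturb $f$ by means of a polynomial that is invisible at all earlier steps.

Fix the random variable used by the method, and allow the method to know $f$ and $f'$ on the whole of each $Q_n$. If $f$ has no unique minimum on a line $Q_n$, put $x^n=x^{n-1}$. The run is then defined for all $\xi$.

Let $M=N-1$. Any $i$ consecutive sets $Q_n$ lie in an affine subspace of dimension at most $i$. Starting from a hyperplane $\Gamma_1\supset Q_1$, we can therefore choose successively and measurably affine subspaces $F_n$ of dimension $N-2$ and hyperplanes $\Gamma_{n+1}$ with

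$$Q_{n-M+2}\cup\ldots\cup Q_n\subset F_n\subset\Gamma_n,\qquad F_n\cup Q_{n+1}\subset\Gamma_{n+1}.$$

Sets with index below 1 are omitted. Both $F_n$ and $\Gamma_{n+1}$ are determined by the first $n$ steps. Let $\ell_n$ be an affine function with unit gradient vanishing on $\Gamma_n$. Since $x^n\in\Gamma_n$, we have $e_n\geqslant|\ell_n(x^*)|$.

Fix $0<\mu<1$, and let $\Omega$ be the event that $\mu I\leqslant f''\leqslant\mu^{-1}I$ and $\|x^*\|\leqslant\mu^{-1}$. Countably many such events cover the strongly convex $f$, up to a null set. Put $h_n=\exp(-B\tau^n)$ and

$$\Omega_{n+1}=\Omega\cap\{|\ell_i(x^*)|\geqslant h_i\text{ for }1\leqslant i\leqslant n,\ \ |\ell_{n+1}(x^*)|<h_{n+1}\}.$$

It suffices to show that $\sum_{n\geqslant0}\mathbf P(\Omega_{n+1})\to0$ as $B\to\infty$. Below, $C$ depends only on $N,\mu,\kappa$.

For $n\geqslant1$, let $\tilde\ell$ be an affine function vanishing on $F_n$, with unit gradient orthogonal to $u=\ell_{n+1}'$. Put

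$$P=\ell_{n+1}\,\tilde\ell\prod_{i\in J}\ell_i^2,\qquad J=\{n+1-jM:\ j\geqslant1,\ jM\leqslant n\}.$$

For $n=0$, put $P=\ell_1$. Each of $Q_1,\ldots,Q_n$ lies in $F_n$ or in some $\Gamma_i$ with $i\in J$, so $P$ and $P'$ vanish on all of them. The degree of $P$ is at most $n+2$. Let $\|P\|$ be the Euclidean norm of the vector $(\partial^\alpha P(0))_\alpha$, and write

$$\varphi=e^{-\|x\|^2}P/\|P\|=\ell_{n+1}\psi.$$

Fix the $\xi_\alpha$ with $|\alpha|>n+2$. Each step reveals an affine function of the remaining finite-dimensional Gaussian vector, and that affine function is chosen from the earlier data. By induction, given the first $n$ steps, the projection of the vector on the common kernel of the linear parts is still standard Gaussian. The vector $(\partial^\alpha P(0))_\alpha$ lies in this kernel. After conditioning on all the other components, we thus have

$$f=f_t=\hat f+\kappa t\varphi,$$

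where $t$ is standard Gaussian, and $\hat f$, $\varphi$, $\tilde\ell$ and $\ell_1,\ldots,\ell_{n+1}$ are fixed.

Let $t$ and $t'$ both belong to $\Omega_{n+1}$, and let $x$ and $x'$ be the corresponding minimum points. Since $f_t'(x')-f_t'(x)=\kappa(t-t')\varphi'(x')$,

$$x'-x=\kappa(t-t')\bar H^{-1}\varphi'(x'),\qquad\mu I\leqslant\bar H\leqslant\mu^{-1}I,\tag{15}$$

where $\bar H$ is the mean of $f_t''$ on the segment $[x,x']$.

For $n\geqslant1$, the inclusion $F_n\subset\Gamma_n$ gives $\tilde\ell(x')^2+\ell_{n+1}(x')^2\geqslant h_n^2$. Hence $|\tilde\ell(x')|\geqslant h_n/2$ when $B$ is large. Logarithmic differentiation of $\psi$ now gives $\varphi'(x')=\psi(x')(u+w)$, where

$$\|w\|\leqslant h_{n+1}\Big(\frac{n+2}{h_n}+\frac2\mu\Big)\leqslant\frac{\mu^2}2$$

for all $n$, again when $B$ is large. Thus $(u,\bar H^{-1}(u+w))\geqslant\mu/2$, and by (15),

$$2h_{n+1}\geqslant|\ell_{n+1}(x')-\ell_{n+1}(x)|\geqslant\tfrac12\kappa\mu\,|t-t'|\,|\psi(x')|.\tag{16}$$

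Next, $\|P\|\leqslant(n+2)!\prod(N+|\ell(0)|)$, the product being over the affine factors $\ell$ of $P$. For each factor, $|\ell(0)|\leqslant\mu^{-1}+|\ell(x')|$. Therefore

$$|\psi(x')|\geqslant\frac{h_n\prod_{i\in J}h_i^2}{C^{n+1}(n+2)!}.$$

Together with (16), this bounds the diameter of the set of $t$ in $\Omega_{n+1}$, and hence its probability. Since $\sum_{i\in J}\tau^i\leqslant\tau^{n+1}/(\tau^M-1)$, we obtain

$$\mathbf P(\Omega_{n+1})\leqslant C^{n+1}(n+2)!\,\exp(-Bc\tau^{n+1}),\qquad c=1-\frac1\tau-\frac2{\tau^M-1}>0.$$

The sum of these bounds tends to zero as $B\to\infty$. The theorem is proved.

Theorem 4 applies in particular to the variable metric methods with exact line search, and to scheme (12) of [1]. Combined with Theorem 3 for $m=N$, it shows that the best order per $N$ steps, over all first-order methods, lies between two constant multiples of $N/\ln N$. Neither storage beyond $N^2$ numbers nor analyticity of $f$ improves it by more than a constant factor.

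## 5. Concluding Remarks

1. The results are asymptotic and assume exact arithmetic. The neighbourhood in which the order (8) appears depends on $f$ and $N$, and may be very small. The scalings (6) were chosen to shorten the proof, and we make no claim of numerical stability.

2. Condition (4) is used only in the last paragraph of the proof of Theorem 2. We do not know whether it can be removed. For methods that violate it, we have only the bound of Theorem 4.

3. Theorem 3 places the best order per $N$ steps between constant multiples of $m/\ln m$ and $m\ln m$. For $m=N$, Theorem 4 shows that the first of these is correct. For smaller $m$, this logarithmic gap remains open.

## REFERENCES

1. POLYAK, B. T. The conjugate gradient method in extremal problems, *Zh. vychisl. Mat. mat. Fiz.* **9**, 4, 807–821, 1969.

2. COHEN, A. I. Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.* **9**, 248–259, 1972.

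3. SHAMANSKII, V. E. A modification of Newton's method, *Ukr. matem. zh.* **19**, 133–138, 1967.

4. BRENT, R. P. Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.* **10**, 327–344, 1973.

5. SCHULLER, G. On the order of convergence of certain quasi-Newton methods, *Numer. Math.* **23**, 181–192, 1974.

6. LIU, D. C. and NOCEDAL, J. On the limited memory BFGS method for large scale optimization, *Math. Programming* **45**, 503–528, 1989.

7. BRENT, R. P. The computational complexity of iterative methods for systems of nonlinear equations, in *Complexity of Computer Computations*, Plenum, New York, 61–69, 1972.

8. BRENT, R. P., WINOGRAD, S. and WOLFE, P. Optimal iterative processes for root-finding, *Numer. Math.* **20**, 327–341, 1973.

9. WOŹNIAKOWSKI, H. Maximal stationary iterative methods for the solution of operator equations, *SIAM J. Numer. Anal.* **11**, 934–949, 1974.

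10. MARSDEN, A., SHARAN, V., SIDFORD, A. and VALIANT, G. Efficient convex optimization requires superlinear memory, *Proc. Conference on Learning Theory*, 2022.

11. MENART, M., NIKOLOV, A. and SHAMIR, O. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory, arXiv:2607.24827, 2026.

12. YU, J. and BLANCHARD, M. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320, 2026.

13. PATERSON, M. S. and STOCKMEYER, L. J. On the number of nonscalar multiplications necessary to evaluate polynomials, *SIAM J. Comput.* **2**, 60–66, 1973.

14. EBERLY, W., GIESBRECHT, M., GIORGI, P., STORJOHANN, A. and VILLARD, G. Faster inversion and other black box matrix computations using efficient block projections, *Proc. ISSAC*, 2007; arXiv:cs/0701188.

15. BRAVERMAN, M., HAZAN, E., SIMCHOWITZ, M. and WOODWORTH, B. The gradient complexity of linear regression, *Proc. Conference on Learning Theory*, 2020.

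16. BASU, S., POLLACK, R. and ROY, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

17. GROMOV, M. Isoperimetry of waists and concentration of maps, *Geom. Funct. Anal.* **13**, 178–215, 2003.

18. KLARTAG, B. Convex geometry and waist inequalities, *Geom. Funct. Anal.* **27**, 130–164, 2017.
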